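\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}

\begin{document}

\title{A Submersion Theorem for Piecewise Smooth and Definable Lipschitz Maps and the Stability of Complementarity Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix condition recently used to analyze projected-gradient methods for
underdetermined complementarity systems is an instance of Clarke's condition
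that every generalized Jacobian has full row rank. We prove that this condition
gives the full conclusion of the submersion theorem for locally Lipschitz maps
that are piecewise $C^1$ or definable in an o-minimal structure: in
bi-Lipschitz local coordinates, the map is a linear projection. No subspace on
which all the Jacobians are invertible is required. An example with four
complementary pairs shows that none need exist, and it disproves a conjecture
of Jongen, R\"uckmann, and Shikhman. For linear complementarity systems, the
rank condition is equivalent to a global piecewise linear normal form, and also
to the solution sets for all right-hand sides being homeomorphic. For feasible
sets defined by $C^1$ complementarity constraints alone, it is necessary and
sufficient for local topological stability.
\end{abstract}

\section{Introduction}

A smooth system of $m$ equations in $n\geq m$ unknowns whose Jacobian has full
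row rank becomes a linear projection after a local change of coordinates. Its
solutions therefore form a manifold, which survives small perturbations of the
data. A complementarity system has a convex set of Jacobians in place of a
single one, and it is natural to ask whether the same picture holds when all of
them have full row rank. More generally, let $f:\R^n\to\R^m$ be locally
Lipschitz, let $\partial f(\bar x)$ be its Clarke generalized Jacobian, and
suppose that
\begin{equation}\label{eq:rank}
    \rank A=m\qquad\text{for every }A\in\partial f(\bar x).
\end{equation}
We ask whether $n-m$ Lipschitz functions can be appended to $f$ so that the
resulting map is bi-Lipschitz near $\bar x$. Two classes of systems lead to this
question. Both involve the complementarity set
\[
    \mathcal C_n:=\{(u,v)\in\R^n\times\R^n:u\geq0,\ v\geq0,\ u^\top v=0\}.
\]

\begin{example}[Linear complementarity systems]\label{ex:linear}
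For $P,Q\in\R^{m\times n}$ and $c\in\R^m$, let
\[
    \mathcal S(c):=\{(u,v)\in\mathcal C_n:Pu+Qv=c\}.
\]
The homeomorphism $\xi\mapsto(\xi^+,\xi^-)$ from $\R^n$ onto $\mathcal C_n$
identifies $\mathcal S(c)$ with $f^{-1}(c)$, where
\begin{equation}\label{eq:linear_map}
    f(\xi):=P\xi^++Q\xi^-.
\end{equation}
This covers linear complementarity problems (LCPs) and rectangular generalized
absolute value equations (GAVEs). The set $\partial f(0)$ consists of the
matrices
\[
    C_\Theta:=P\Theta-Q(I-\Theta),\qquad
    \Theta=\diag(\theta),\quad\theta\in[0,1]^n.
\]
Thus \eqref{eq:rank} holds at the origin exactly when $m\leq n$ and
$\mu_C:=\min_\Theta\sigma_{\min}(C_\Theta)>0$.
\end{example}

\begin{example}[MPCC feasible sets]\label{ex:mpcc}
For $a,b\in C^1(\R^\ell,\R^k)$, the set
\[
    M(a,b):=\{x\in\R^\ell:(a(x),b(x))\in\mathcal C_k\}
\]
is the feasible set of a mathematical program with complementarity constraints
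(MPCC). It is the zero set of $f=\min\{a,b\}$. For $x\in M(a,b)$, let $W_i(x)$
be the convex hull of the gradients at $x$ of those functions among $a_i,b_i$
that vanish at $x$. The \emph{Mangasarian--Fromovitz condition} (MFC) of
\cite{jrs} holds at $x$ if every choice of $w_i\in W_i(x)$, $i=1,\ldots,k$, is
linearly independent. It implies \eqref{eq:rank} at $x$.
\end{example}

\subsection{Related work}

Our starting point is the work of Xiao, Zhang, and Zhong \cite{xzz} on
minimizing $\frac12\|Pu+Qv-c\|^2$ over $\mathcal C_n$. Their Theorem~4 shows
that, if $m\leq n$ and $\mu_C>0$, every projected stationary point belongs to
$\mathcal S(c)$. For $m=n$, this hypothesis is the P-matrix, or column
$\mathcal W$, property. It is then equivalent to unique solvability for every
$c$ \cite{stw,sg}, and for LCPs even to the number of solutions being the same
for every $c$ \cite{murty}. For $m<n$, unique solvability for every $c$ is
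impossible \cite{xqh}. Sufficient conditions for solvability are given in
\cite{xqh,cll}, but they do not say what should replace uniqueness.

For a general locally Lipschitz map, Clarke \cite{clarke} proved that
\eqref{eq:rank} gives a local Lipschitz inverse when $m=n$. When $m<n$,
Pourciau \cite{pourciau} proved that $f$ is open at $\bar x$, and Arutyunov,
Izmailov, and Zhukovskiy \cite{aiz} obtained a continuous right inverse.
Clarke's theorem gives a normal form if all matrices in $\partial f(\bar x)$
are invertible on one common $m$-dimensional subspace, because linear functions
can then be appended to $f$. A compact convex set of surjective matrices need
not have such a subspace; see Bartl and Fabian \cite{bf}.

The same obstacle appears in the stability theory of MPCCs. For ordinary
nonlinear programs, Guddat, Jongen, and R\"uckmann \cite{gjr} characterized the
topological stability of compact feasible sets by the Mangasarian--Fromovitz
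constraint qualification. Jongen, R\"uckmann, and Shikhman \cite{jrs} proposed
MFC as its counterpart for Example~\ref{ex:mpcc}. They proved local stability
under a stronger condition, called SMFC, which adds the common subspace. They
showed that the two conditions coincide in several cases, including $k=2$ and
$k=\ell$, and conjectured that they always do; see also \cite{shikhman}. We are
not aware of an earlier resolution of this conjecture, or of a proof of
stability from MFC alone.

Our proof deforms $f$ to one of its pieces and absorbs the deformation into
changes of coordinates, one ball at a time. Trivializing a homotopy in small
steps is a classical method, and induction over strata with local corrections
occurs in the work of Siebenmann \cite{siebenmann} and Perelman
\cite{perelman}. We use none of their results. Our induction is on the number
of pieces, and a Whitney covering keeps all maps bi-Lipschitz.

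\subsection{Contributions}

We prove the following results.
\begin{itemize}
    \item If $f$ is Lipschitz near $\bar x$ and is either piecewise $C^1$ or
    definable in an o-minimal structure, then \eqref{eq:rank} implies that $f$
    is a linear projection in bi-Lipschitz coordinates near $\bar x$
    (Theorem~\ref{thm:submersion}).

    \item In Example~\ref{ex:linear}, the hypothesis $m\leq n$, $\mu_C>0$ holds
    if and only if $f$ is globally a projection in piecewise linear
    coordinates, and if and only if the sets $\mathcal S(c)$ are all
    homeomorphic (Theorem~\ref{thm:linear}). This extends the theorems of
    Samelson, Thrall, and Wesler and of Murty to rectangular systems.

    \item The appended coordinates cannot always be linear, even in the
    variables $(u,v)$ (Theorem~\ref{thm:example}). As a consequence, MFC does
    not imply SMFC (Corollary~\ref{cor:conjecture}).

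    \item In Example~\ref{ex:mpcc}, MFC is necessary and sufficient for local
    stability. For a compact feasible set, MFC at all of its points is
    necessary and sufficient for stability on a ball containing it
    (Theorem~\ref{thm:stability}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and gives two elementary lemmas.
Section~\ref{sec:submersion} proves the submersion theorem.
Section~\ref{sec:systems} treats linear complementarity systems, the
counterexample, and MPCC feasible sets. Section~\ref{sec:conclusion} records
what remains open.

\section{Preliminaries}\label{sec:prelim}

We use Euclidean and spectral norms, and $\B(x,R)$ is the open ball with center
$x$ and radius $R$. We write $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$,
componentwise for vectors, and $P_{:i}$ for the $i$th column of $P$. Manifolds
have no boundary. For $K\geq1$, a map $\Psi$ is \emph{$K$-bi-Lipschitz} if
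\[
    K^{-1}\|x-x'\|\leq\|\Psi(x)-\Psi(x')\|\leq K\|x-x'\|
\]
on its domain. By invariance of domain, such a map from an open subset of
$\R^n$ into $\R^n$ is a homeomorphism onto an open set.

\begin{definition}
Let $\Omega\subseteq\R^n$ be open and $f:\Omega\to\R^m$. A
\emph{$K$-completion} of $f$ on $\Omega$ is a map $g:\Omega\to\R^{n-m}$ such
that $(f,g):\Omega\to\R^n$ is $K$-bi-Lipschitz.
\end{definition}

A map $f$ is a \emph{continuous selection} of $f_1,\ldots,f_N$ if it is
continuous and $f(x)\in\{f_1(x),\ldots,f_N(x)\}$ at every point of its domain.
It is \emph{piecewise $C^1$} if it is locally a continuous selection of
finitely many $C^1$ maps. Near a given point $\bar x$, these maps can be chosen
so that
\begin{equation}\label{eq:essential}
    f_j'(\bar x)\in\partial f(\bar x),\qquad j=1,\ldots,N;
\end{equation}
see \cite[Chapter~4]{scholtes}. A map on $\R^n$ is \emph{piecewise linear} if
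it is a continuous selection of finitely many linear maps. Such maps are
globally Lipschitz. They are closed under sums and composition, and the inverse
of a piecewise linear homeomorphism is piecewise linear
\cite[Chapter~2]{scholtes}.

\emph{Definable} means definable in a fixed o-minimal expansion of the real
field, such as the semialgebraic sets. A definable map on a ball is $C^1$ on a
definable dense open subset, and its derivative is definable \cite{vdd}. We
also use the following theorem.

\begin{proposition}[Kurdyka and Parusi\'nski \cite{kp}]\label{prop:kp}
There is a constant $L_n$, depending only on $n$, with the following property.
Every definable subset of $\R^n$ is a finite union of definable sets $E$ such
that any $x,x'\in E$ are joined in $E$ by an arc of length at most
$L_n\|x-x'\|$.
\end{proposition}

The first lemma is standard.

\begin{lemma}\label{lem:selection}
A continuous selection of finitely many $1$-Lipschitz maps on a ball is
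$1$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $x$. By continuity, for $x'$ near $x$, every $j$ with $f(x')=f_j(x')$ also
satisfies $f(x)=f_j(x)$. Hence $\|f(x')-f(x)\|\leq\|x'-x\|$ for these $x'$.
On a segment $[x_0,x_1]$, consider the last point $x$ with
$\|f(x)-f(x_0)\|\leq\|x-x_0\|$. The local estimate forces $x=x_1$.
\end{proof}

The second lemma turns local modifications of a map into a change of
coordinates.

\begin{lemma}\label{lem:modify}
Let $\{B_\iota\}$ be pairwise disjoint open balls in $\R^n$. For each $\iota$,
let $\Psi_\iota,\widetilde\Psi_\iota:B_\iota\to\R^n$ be $K$-bi-Lipschitz maps
that agree outside a compact subset of $B_\iota$. Then there is a
$K^2$-bi-Lipschitz homeomorphism $h$ of $\R^n$ that maps each $B_\iota$ onto
itself, fixes all other points, and satisfies
$\widetilde\Psi_\iota\circ h=\Psi_\iota$ on $B_\iota$.
\end{lemma}

\begin{proof}
Fix one ball $B$ and omit the index. Let $S\subset B$ be the compact set, and
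let $E$ be the closure of $B\setminus S$ in $B$. Then
$\widetilde\Psi(B)=\widetilde\Psi(S)\cup\Psi(E)$, so
$\widetilde\Psi(B)\cap\Psi(B)$ is nonempty and closed in $\Psi(B)$. It is also
open, and $\Psi(B)$ is connected. Hence
$\Psi(B)\subseteq\widetilde\Psi(B)$, and equality follows by symmetry.
Therefore $h:=\widetilde\Psi^{-1}\circ\Psi$ is a $K^2$-bi-Lipschitz bijection
of $B$ that is the identity near the boundary.

Define $h$ in this way on every ball, and as the identity elsewhere. Suppose
that $x$ and $x'$ do not lie in a common ball. Let $z$ be the point at which
the segment from $x$ to $x'$ leaves the ball containing $x$, or let $z=x$ if
there is no such ball. Define $z'$ likewise from $x'$. The points $x,z,z',x'$
occur in this order, and $h$ fixes $z$ and $z'$. Thus
\[
    \|h(x)-h(x')\|\leq K^2\|x-z\|+\|z-z'\|+K^2\|z'-x'\|\leq K^2\|x-x'\|.
\]
The same argument applies to $h^{-1}$.
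\end{proof}

\section{The Submersion Theorem}\label{sec:submersion}

We first construct completions of continuous selections of nearly linear maps,
with constants that do not depend on position or scale. We then show that
piecewise $C^1$ maps and definable Lipschitz maps are locally of this form.

\subsection{Selections of nearly linear maps}

\begin{definition}
Let $m\leq n$ and $\mu>0$. Let $\mathcal J$ be a nonempty convex set of
$m\times n$ matrices with $\sigma_{\min}(A)\geq\mu$ and $\|A\|\leq1/2$ for all
$A\in\mathcal J$. We denote by $\mathcal N$ the set of maps
\[
    x\mapsto Ax+e(x),\qquad A\in\mathcal J,\quad e:\R^n\to\R^m,\quad
    \Lip(e)\leq\mu/2.
\]
\end{definition}

The set $\mathcal N$ is convex, and its members are $1$-Lipschitz. The
tolerance $\mu/2$ will not depend on the number of pieces. This is what later
admits definable maps.

\begin{proposition}\label{prop:selection}
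For every $N\geq1$ there are $K_N\geq1$ and $\tau_N\in(0,1]$, depending only on
$N$, $n$, and $\mu$, with the following property. If $f$ is a continuous
selection of $N$ members of $\mathcal N$ on a ball $\B(x_0,R)$, then $f$ has a
$K_N$-completion on $\B(x_0,\tau_NR)$.
\end{proposition}

\begin{proof}
Let $N=1$ and $f(x)=Ax+e(x)$. Choose a matrix $Z$ whose rows form an
orthonormal basis of $\ker A$. The linear map $x\mapsto(Ax,\mu Zx)$ has
smallest singular value at least $\mu$. Hence $g(x):=\mu Zx$ is a
$K_1$-completion on all of $\R^n$, with $K_1:=2/\mu$, and we take $\tau_1:=1$.

Now let $N\geq2$, and abbreviate $K:=K_{N-1}$ and $\tau:=\tau_{N-1}$. Set
\begin{equation}\label{eq:constants}
    \kappa:=80^n,\qquad
    T:=\lceil2K(2+240/\tau)\rceil,\qquad
    \Lambda:=4K^2,\qquad
    \gamma:=\tfrac14\Lambda^{-\kappa T}.
\end{equation}
Let $f$ be a continuous selection of $f_1,\ldots,f_N\in\mathcal N$ on
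$\B(x_0,R)$, and define
\[
    \rho(x):=\max_j\|f_j(x)-f(x)\|.
\]
By Lemma~\ref{lem:selection}, each $f_j-f$ is $2$-Lipschitz, and so is $\rho$.
If $\rho(z)>0$ and $j$ attains the maximum at $z$, then $f_j(x)\neq f(x)$ at
all points of the domain with $\|x-z\|<\rho(z)/2$. On that set, $f$ is a
selection of the remaining $N-1$ maps. In particular, if $\rho(x_0)>\gamma R$,
the induction hypothesis gives a $K$-completion on $\B(x_0,\tau\gamma R/2)$. We
may therefore assume that
\begin{equation}\label{eq:small_rho}
    \rho(x_0)\leq\gamma R.
\end{equation}

\emph{Step 1: a Whitney covering.}
Put
\[
    \Omega:=\{x\in\B(x_0,R/2):\rho(x)>0\},\qquad
    s(x):=\frac{\tau\rho(x)}{60},\qquad B_z:=\B(z,3s(z)).
\]
The function $s$ is $\frac1{30}$-Lipschitz. For $z\in\Omega$,
\eqref{eq:small_rho} gives $\rho(z)<5R/4$, so
$\B(z,\rho(z)/4)\subseteq\B(x_0,R)$. Moreover,
\begin{equation}\label{eq:rho_comparable}
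    \rho(z)/2\leq\rho(x)\leq2\rho(z),\qquad x\in B_z.
\end{equation}

Choose a maximal set $\mathcal Z\subseteq\Omega$ for which the balls
$\B(z,s(z)/4)$ are pairwise disjoint. It is countable. For every $x\in\Omega$,
maximality gives $z\in\mathcal Z$ with
\[
    \|x-z\|<\frac{s(x)+s(z)}4\leq\frac{s(z)}2+\frac{\|x-z\|}{120}.
\]
Thus the balls $\B(z,s(z))$, $z\in\mathcal Z$, cover $\Omega$.

If $B_z$ meets $B_{z'}$, then $|s(z)-s(z')|\leq(s(z)+s(z'))/10$, and hence
$s(z)/2\leq s(z')\leq2s(z)$. For fixed $z$, the corresponding disjoint balls
$\B(z',s(z')/4)$ have radius at least $s(z)/8$ and lie in $\B(z,10s(z))$. There
are therefore at most $\kappa$ such $z'\in\mathcal Z$, including $z$. Color
$\mathcal Z$ greedily with the colors $1,\ldots,\kappa$ so that balls $B_z$ of
the same color are disjoint. Define
\begin{equation}\label{eq:bumps}
    \psi_z(x):=\min\Bigl\{1,\Bigl(2-\frac{\|x-z\|}{s(z)}\Bigr)^+\Bigr\},\qquad
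    \chi_l(x):=\max\{\psi_z(x):z\text{ has color at most }l\},
\end{equation}
where an empty maximum is zero. Then $\chi_0=0$, and $\chi_\kappa=1$ on
$\Omega$. On each $B_z$, every $\chi_l$ is $2/s(z)$-Lipschitz. Since
$\|f_1-f\|\leq\rho$, \eqref{eq:rho_comparable} yields
\begin{equation}\label{eq:cutoff_lip}
    \Lip\bigl(\chi_l(f_1-f)|_{B_z}\bigr)
    \leq2+\frac{2}{s(z)}\cdot2\rho(z)=2+\frac{240}\tau.
\end{equation}

\emph{Step 2: one step of the deformation.}
For $t\in[0,1]$, let $f^t:=(1-t)f+tf_1$. For $z\in\mathcal Z$, the map $f^t$ is
a continuous selection on $\B(z,\rho(z)/4)$ of $N-1$ of the maps
$(1-t)f_j+tf_1$. These belong to $\mathcal N$ by convexity. By induction, $f^t$
has a $K$-completion $g_z^t$ on $\B(z,\tau\rho(z)/4)$, which contains $B_z$.

Fix $t\in\{0,1/T,\ldots,1-1/T\}$ and define
\[
    F_l:=f^t+T^{-1}\chi_l(f_1-f),\qquad l=0,\ldots,\kappa.
\]
We have $F_0=f^t$. We also have $F_\kappa=f^{t+1/T}$ on $\B(x_0,R/2)$, because
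at each point of this ball either $\chi_\kappa=1$ or $f_1=f$.

By \eqref{eq:constants} and \eqref{eq:cutoff_lip}, $F_l-f^t$ is
$1/(2K)$-Lipschitz on $B_z$. Hence $(F_l,g_z^t)$ is $2K$-bi-Lipschitz on $B_z$
for every $l$ and $z$. The maps $F_{l-1}$ and $F_l$ differ only on the balls
$\B(z,2s(z))$ of color $l$. Apply Lemma~\ref{lem:modify} to
$(F_{l-1},g_z^t)$ and $(F_l,g_z^t)$ on the balls $B_z$ of that color. We obtain
a $\Lambda$-bi-Lipschitz homeomorphism $h_l^t$ of $\R^n$ that preserves
$\B(x_0,R)$ and satisfies $F_l\circ h_l^t=F_{l-1}$ there. With
$h^t:=h_\kappa^t\circ\cdots\circ h_1^t$, it follows that
$F_\kappa\circ h^t=f^t$. Therefore
\begin{equation}\label{eq:one_step}
    f^t(x)=f^{t+1/T}(h^t(x))
    \qquad\text{whenever }h^t(x)\in\B(x_0,R/2).
\end{equation}

\emph{Step 3: composition.}
If $h_l^t$ moves $x_0$, then $x_0$ and its image lie in one ball $B_z$. The
displacement is then at most $6s(z)\leq\rho(z)/10\leq\rho(x_0)$, by
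\eqref{eq:rho_comparable}. Since $\Lambda\geq2$, every $x$ satisfies
\[
    \|h_l^t(x)-x_0\|+\rho(x_0)\leq\Lambda\bigl(\|x-x_0\|+\rho(x_0)\bigr).
\]
There are $\kappa T$ maps $h_l^t$ in total. By \eqref{eq:small_rho}, the
successive images of a point of $\B(x_0,\gamma R)$ stay at distance less than
$2\gamma R\Lambda^{\kappa T}=R/2$ from $x_0$. Thus \eqref{eq:one_step} applies
at every step. For $h:=h^{1-1/T}\circ\cdots\circ h^{1/T}\circ h^0$, we obtain
\[
    f=f_1\circ h\qquad\text{on }\B(x_0,\gamma R).
\]
Let $g_1$ be the global $K_1$-completion of $f_1$ constructed for $N=1$. Then
$g_1\circ h$ is a $K_1\Lambda^{\kappa T}$-completion of $f$ on this ball. The
proposition holds with $K_N:=K_1\Lambda^{\kappa T}\geq K$ and
$\tau_N:=\tau\gamma/2$.
\end{proof}

\subsection{Piecewise smooth and definable maps}

We can now prove the main result.

\begin{theorem}\label{thm:submersion}
Let $f$ be a Lipschitz map from a neighborhood of $\bar x\in\R^n$ to $\R^m$
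that is piecewise $C^1$ or definable. Suppose that every matrix in
$\partial f(\bar x)$ has rank $m$. Then there is a bi-Lipschitz homeomorphism
$\Psi$ from an open neighborhood of $\bar x$ onto an open subset of
$\R^m\times\R^{n-m}$ such that
\[
    f\bigl(\Psi^{-1}(w,z)\bigr)=w
\]
for all $(w,z)$ in that subset.
\end{theorem}

\begin{proof}
The set $\mathcal J:=\partial f(\bar x)$ is compact and convex. After
multiplying $f$ by a positive constant, we may assume that $\|A\|\leq1/2$ on
$\mathcal J$. Let $\mu:=\min_{A\in\mathcal J}\sigma_{\min}(A)>0$. It suffices
to show that $f$ is a continuous selection of finitely many members of
$\mathcal N$ on a ball $B$ centered at $\bar x$.
Proposition~\ref{prop:selection} then gives a completion $g$ near $\bar x$, and
$\Psi:=(f,g)$ has the required properties.

Suppose that $f$ is piecewise $C^1$, and choose the $f_j$ as in
\eqref{eq:essential}. On a small ball $B$, each map
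$x\mapsto f_j(x)-f_j'(\bar x)x$ is $\mu/2$-Lipschitz. Kirszbraun's theorem
extends it to $\R^n$ with the same constant. Hence $f_j$ agrees on $B$ with a
member of $\mathcal N$.

Suppose that $f$ is definable, and set $\epsilon:=\mu/(4L_n)$. By upper
semicontinuity of the generalized Jacobian, we can choose $B$ so that every
derivative of $f$ on $B$ lies at distance less than $\epsilon$ from
$\mathcal J$. Let $D$ be a definable dense open subset of $B$ on which $f$ is
$C^1$, and let $A_1,\ldots,A_\nu\in\mathcal J$ be an $\epsilon$-net of
$\mathcal J$. The definable sets
\[
    D_j:=\{x\in D:\|f'(x)-A_j\|<2\epsilon\}
\]
cover $D$. Decompose each $D_j$ by Proposition~\ref{prop:kp}. Integration along
arcs shows that $x\mapsto f(x)-A_jx$ is Lipschitz on each resulting set $E$,
with constant $2L_n\epsilon=\mu/2$. By continuity, the same holds on the
closure of $E$ in $B$. These finitely many closures cover $B$. By Kirszbraun's
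theorem, $f$ agrees on each of them with a member of $\mathcal N$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:submersion}, the level sets of $f$
near $\bar x$ are Lipschitz manifolds of dimension $n-m$, and one chart
straightens all of them. Moreover, $w\mapsto\Psi^{-1}(w,g(\bar x))$ is a
Lipschitz local right inverse of $f$. Projections onto second-order and
semidefinite cones are Lipschitz and semialgebraic. The theorem therefore also
applies to the natural residuals of conic complementarity systems with
polynomial data, at points where \eqref{eq:rank} holds.
\end{remark}

\section{Complementarity Systems}\label{sec:systems}

For complementarity systems, the rank condition is also necessary for the
conclusions below. We first describe the singularities that appear when it
fails, and then treat the two examples of the introduction.

\subsection{Failure of the rank condition}

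In both examples, failure of the condition gives a nonzero pair $(p,q)$ in a
certain subspace with $p_iq_i\geq0$ for all $i$. A minimal such pair has a
useful uniqueness property.

\begin{lemma}\label{lem:minimal}
Let $U\subseteq\R^n\times\R^n$ be a subspace. Among the nonzero $(p,q)\in U$
with $p_iq_i\geq0$ for all $i$, suppose that one is chosen for which
$\mathcal I:=\{i:p_iq_i>0\}$ is minimal under inclusion. Suppose also that the
two coordinates in each pair are ordered so that $p_j=0$ for
$j\notin\mathcal I$. If $\mathcal I\neq\varnothing$, then every
$(p',q')\in U$ with $p'_j=0$ for all $j\notin\mathcal I$ is a multiple of
$(p,q)$.
\end{lemma}

\begin{proof}
Otherwise these elements form a space of dimension at least two. Fix
$i\in\mathcal I$ and choose a nonzero element of this space with $p'_i=0$. It
is not a multiple of $(p,q)$, so the segment from $(p,q)$ to it avoids the
origin. Consider the first point of the segment at which a product indexed by
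$\mathcal I$ vanishes. All products are nonnegative there, and those outside
$\mathcal I$ are zero. This contradicts minimality.
\end{proof}

\begin{lemma}\label{lem:models}
Let
$Z:=\{t\in\R^\nu:\sum_{i=1}^\nu(p_it_i^++q_it_i^-)=0\}$, and let $e\geq0$ be an
integer. In either of the following cases, no neighborhood of the origin in
$Z\times\R^e$ is a manifold of dimension $\nu+e-1$:
\begin{enumerate}
    \item[(i)] $\nu\geq2$ and $p_iq_i>0$ for all $i$;
    \item[(ii)] $\nu=2$, $p_1q_1>0$, $p_2=0$, and $q_2\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the half-axes so that all nonzero coefficients are $\pm1$. In case~(i),
group the coordinates by sign to get $Z=\{(t',t''):\|t'\|_1=\|t''\|_1\}$. If
one group is empty, then $Z=\{0\}$ and the dimension is $e<\nu+e-1$. Otherwise
$Z$ is the cone over a product $\Sigma$ of two spheres. In case~(ii), $Z$ is
the cone over a set $\Sigma$ of one or three points.

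The local homology of $Z\times\R^e$ at the origin is the reduced homology of
$\Sigma$, shifted by $e+1$. Its total rank is $3$, $0$, or $2$, respectively.
At a point of a manifold, the total rank is $1$.
\end{proof}

\subsection{Linear systems}

For Example~\ref{ex:linear}, the deformation argument takes a simpler form and
gives global piecewise linear coordinates.

\begin{theorem}\label{thm:linear}
Let $P,Q\in\R^{m\times n}$, and let $f$ be given by \eqref{eq:linear_map}. The
following statements are equivalent.
\begin{enumerate}
    \item[(i)] $m\leq n$ and $\mu_C>0$.
    \item[(ii)] $m\leq n$, and there is a piecewise linear map
    $g:\R^n\to\R^{n-m}$ such that $(f,g)$ is a homeomorphism of $\R^n$.
    \item[(iii)] $m\leq n$, and $\mathcal S(c)$ is homeomorphic to $\R^{n-m}$
    for every $c\in\R^m$.
    \item[(iv)] The sets $\mathcal S(c)$, $c\in\R^m$, are pairwise
    homeomorphic.
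\end{enumerate}
\end{theorem}

\begin{proof}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

\emph{Proof that (i) implies (ii).}
We induct on the number of indices with $P_{:i}+Q_{:i}\neq0$. If there are
none, $f$ is linear and onto, and $g$ can be chosen linear. Otherwise fix $i$
with $w:=P_{:i}+Q_{:i}\neq0$, and set
\[
    f^t(\xi):=f(\xi)-(1-t)\xi_i^+w,\qquad t\in[0,1].
\]
Let $\widehat f^{\,t}$ be obtained from $f$ by replacing its $i$th summand with
$(tP_{:i}-(1-t)Q_{:i})\xi_i$. Then $f^t=\widehat f^{\,t}$ on
$\{\xi_i\geq0\}$, and $f^0=\widehat f^{\,0}$ everywhere. The matrices
associated with $\widehat f^{\,t}$ are among the $C_\Theta$. By induction,
there is a piecewise linear homeomorphism $\Psi=(\widehat f^{\,t},g^t)$.

Since $\Psi^{-1}$ is Lipschitz, the contraction principle shows that
\[
    \widetilde\Psi(\xi):=\Psi(\xi)+\bigl((t'-t)\xi_i^+w,\,0\bigr)
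\]
is a homeomorphism for all $t'$ near $t$. The piecewise linear homeomorphism
$h:=\widetilde\Psi^{-1}\circ\Psi$ fixes $\{\xi_i\leq0\}$ pointwise, so it maps
$\{\xi_i>0\}$ onto itself. On the latter half-space, the first $m$ components
of $\Psi$ and $\widetilde\Psi$ are $f^t$ and $f^{t'}$. On the former,
$f^t=f^{t'}$. Hence $f^{t'}\circ h=f^t$ on $\R^n$. The validity of (ii) for
$f^t$ is therefore locally constant in $t$. It holds at $t=0$, and so it holds
for $f^1=f$.

\emph{Proof that (iv) implies (i).}
The cone $f^{-1}(0)$ is nonempty and connected, so every fiber of $f$ is
nonempty and connected. At a point $\xi$, say that the column $P_{:i}$ is
\emph{in use} if $\xi_i>0$, and that $Q_{:i}$ is in use if $\xi_i<0$. If $c$
lies in no proper subspace spanned by columns of $[P,\,Q]$, then the columns in
use span $\R^m$ at every point of $f^{-1}(c)$. Thus $[P,\,Q]$ has rank $m$ and
$d:=n-m\geq0$. Solving for $m$ nonzero coordinates shows that this fiber is
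locally a graph over the other $d$ coordinates. By (iv), every fiber is a
connected $d$-manifold.

Suppose that $C_\Theta^\top r=0$ for some $\Theta$ and some $r\neq0$. Then
$(p,q):=(P^\top r,Q^\top r)$ is nonzero and satisfies
$\theta_ip_i=(1-\theta_i)q_i$, so $p_iq_i\geq0$ for all $i$. Among all $r\neq0$
with this sign property, choose one with minimal $\mathcal I$. Exchanging
$P_{:j}$ and $Q_{:j}$ only reflects $\xi_j$, so we may assume that $p_j=0$ for
$j\notin\mathcal I$. If $\mathcal I=\varnothing$, then $\rank P<m$, and a fiber
through the open positive orthant has dimension greater than $d$. Hence
$\mathcal I\neq\varnothing$. By Lemma~\ref{lem:minimal}, the columns $P_{:j}$
with $j\notin\mathcal I$ span $r^\perp$.

We can therefore choose $\xi^0$, zero on $\mathcal I$ and positive elsewhere,
such that $c:=f(\xi^0)$ lies in no proper subspace of $r^\perp$ spanned by
columns of $[P,\,Q]$. Put
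\[
    \phi_j(t):=p_jt^++q_jt^-,\qquad X:=f^{-1}(c),\qquad
    Y:=\{\xi:\phi_j(\xi_j)=0\text{ for all }j\}.
\]
Then $r^\top f(\xi)=\sum_j\phi_j(\xi_j)$ and $\xi^0\in X\cap Y$. At any
$\bar\xi\in X\cap Y$, the columns in use lie in $r^\perp$, and they span it by
the choice of $c$. Let $J$ index $m-1$ of them that form a basis. Near
$\bar\xi$, the equation $f(\xi)=c$ can be solved for $\xi_J$, uniquely and
continuously, exactly when
\begin{equation}\label{eq:reduced}
    \sum_{j\notin J}\phi_j(\xi_j)=0.
\end{equation}
Thus \eqref{eq:reduced} defines a $d$-manifold in $\R^{d+1}$ near the
projection of $\bar\xi$. For $\bar\xi=\xi^0$, Lemma~\ref{lem:models}(i) shows
that $\mathcal I$ is a singleton $\{i\}$. Replacing $r$ by $-r$ if necessary,
assume that $p_i,q_i>0$.

Let $\mathcal K:=\{j\neq i:q_j\neq0\}$. On $Y$ we have $\xi_j\geq0$ for
$j\in\mathcal K$. We claim that these inequalities are strict on $X\cap Y$.
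Suppose that $\bar\xi\in X\cap Y$ has $\bar\xi_j=0$ for some
$j\in\mathcal K$. Make every zero coordinate other than $i$ and $j$ slightly
positive. This preserves \eqref{eq:reduced}, and near the new point the
equation reads $\phi_i(\xi_i)+q_j\xi_j^-=0$. This contradicts
Lemma~\ref{lem:models}(ii) and proves the claim.

By the claim, every $\phi_j(\xi_j)$ with $j\neq i$ vanishes near each point of
$X\cap Y$. Hence $X\cap Y$ is open in $X$. It is also closed, and so
$X\subseteq Y$. Since $X$ is a finite union of polyhedra, the coordinates
indexed by $\mathcal K$ have a positive lower bound on $X$. Robinson's upper
Lipschitz theorem for polyhedral multifunctions \cite{robinson} gives a
constant $\lambda$ such that $f^{-1}(c')$ lies within distance
$\lambda\|c'-c\|$ of $X$ for all $c'$ near $c$. Take $c':=c+\epsilon r$ with
small $\epsilon>0$. The coordinates indexed by $\mathcal K$ are then positive
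on $f^{-1}(c')$, so
\[
    \phi_i(\xi_i)=r^\top c'=\epsilon\|r\|^2>0\qquad\text{on }f^{-1}(c').
\]
In particular, $\xi_i$ never vanishes on this fiber. Solving for $\xi_J$ near
$\xi^0$ shows that both signs of $\xi_i$ occur. The fiber is therefore
disconnected, a contradiction. Hence every $C_\Theta$ has rank $m$, and
compactness gives $\mu_C>0$.
\end{proof}

\begin{remark}
Suppose that $m\leq n$ and $\mu_C>0$. In the coordinates $(w,z)=(f,g)$, the
least-squares problem of \cite{xzz} is the unconstrained minimization of
$\frac12\|w-c\|^2$ over $\R^m\times\R^{n-m}$. The same coordinates work for
every $c$, and $c\mapsto(f,g)^{-1}(c,0)$ is a piecewise linear solution map.
If $m<n$, every nonempty sublevel set is unbounded. The bounded-sublevel-set
assumption used for the rate analysis in \cite{xzz} is thus compatible with
this matrix condition only in the square case.
\end{remark}

\subsection{Linear equations do not suffice}

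One might expect that a system satisfying Theorem~\ref{thm:linear} can be made
square and uniquely solvable by appending linear equations in $(u,v)$. This is
false.

\begin{theorem}\label{thm:example}
The matrices
\begin{equation}\label{eq:example}
    P=\begin{bmatrix}1&1&1&1\\-1&1&0&0\\3&3&-1&1\end{bmatrix},\qquad
    Q=\begin{bmatrix}1&-1&0&0\\-1&-1&1&1\\-3&3&-1&1\end{bmatrix}
\end{equation}
satisfy $\mu_C>0$. For every choice of a fourth row of $P$ and a fourth row of
$Q$, some matrix $C_\Theta$ of the enlarged system is singular.
\end{theorem}

\begin{proof}
Let $r=(x,y,w)^\top$ satisfy $C_\Theta^\top r=0$. The four inequalities
$(P^\top r)_i(Q^\top r)_i\geq0$ read
\[
    (x-y)^2\geq9w^2,\quad 9w^2\geq(x+y)^2,\quad
    (x-w)(y-w)\geq0,\quad(x+w)(y+w)\geq0.
\]
The first two give $xy\leq0$. Replacing $r$ by $-r$, we may assume that
$x\geq0\geq y$. If $w\neq0$, the last two give $x\leq|w|$ and $y\geq-|w|$. Then
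$3|w|\leq x-y\leq2|w|$, which is impossible. Thus $w=0$, so $x+y=0$ and
$xy\geq0$. Hence $r=0$, which proves $\mu_C>0$.

Append $\alpha^\top$ to $P$ and $-\beta^\top$ to $Q$. Expansion along the new
row gives the following determinants:
\[
\begin{array}{c|c}
    \theta&\det C_\Theta\\ \hline
    (1,0,1,1)&2(\alpha_1+\beta_2-\alpha_3-\alpha_4)\\
    (0,1,1,1)&2(\beta_1-\alpha_2+\alpha_3+\alpha_4)\\
    (1,1,0,0)&2(-\alpha_1+\alpha_2+\beta_3+\beta_4)\\
    (0,0,0,0)&-2(\beta_1+\beta_2+\beta_3+\beta_4)
\end{array}
\]
Their sum is zero. The continuous function $\theta\mapsto\det C_\Theta$
therefore vanishes somewhere on $[0,1]^4$.
\end{proof}

In Example~\ref{ex:mpcc}, SMFC holds at $x$ if there is a $k$-dimensional
subspace $E\subseteq\R^\ell$ such that, for every choice of $w_i\in W_i(x)$,
the orthogonal projections of $w_1,\ldots,w_k$ onto $E$ are linearly
independent \cite{jrs}. Equivalently, each matrix with rows $w_i^\top$ is
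injective on $E$.

\begin{corollary}\label{cor:conjecture}
There are linear maps $a,b:\R^5\to\R^4$ for which MFC holds at the origin and
SMFC does not.
\end{corollary}

\begin{proof}
Take $P,Q$ from \eqref{eq:example}, and let $(a,b)$ be an isomorphism from
$\R^5$ onto $\ker[P,\,Q]$. The matrices with rows in $W_i(0)$ are the maps
$(I-\Theta)a+\Theta b$. The solutions of $(I-\Theta)u+\Theta v=0$ are the pairs
$(\Theta\xi,-(I-\Theta)\xi)$, where $\xi=u-v$. The kernel of
$(I-\Theta)a+\Theta b$ is therefore isomorphic to $\ker C_\Theta$, which has
dimension one. Hence MFC holds.

Every four-dimensional subspace $E\subseteq\R^5$ is given by an equation
$\alpha^\top a(x)-\beta^\top b(x)=0$. By Theorem~\ref{thm:example}, the system
enlarged by this equation has a singular matrix $C_\Theta$. A nonzero vector in
its kernel gives a nonzero $x\in E$ with $(I-\Theta)a(x)+\Theta b(x)=0$. Thus
SMFC fails.
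\end{proof}

\subsection{Stability of MPCC feasible sets}

Although MFC does not imply SMFC, it does imply the stability for which SMFC
was introduced, and it is the exact condition for that property.

\begin{definition}
Let $V\subseteq\R^\ell$ be bounded and open. The set $M(a,b)$ is \emph{stable
on $V$} if there is $\epsilon>0$ such that
$M(\widetilde a,\widetilde b)\cap V$ is homeomorphic to $M(a,b)\cap V$ whenever
$(\widetilde a,\widetilde b)$ is $C^1$ and its values and first derivatives
differ from those of $(a,b)$ by at most $\epsilon$ on $V$. It is \emph{locally
stable} at $\bar x$ if it is stable on some bounded open neighborhood of
$\bar x$.
\end{definition}

\begin{theorem}\label{thm:stability}
Let $a,b\in C^1(\R^\ell,\R^k)$ and $M:=M(a,b)$.
\begin{enumerate}
    \item[(i)] If MFC holds at $\bar x\in M$, then $M$ is a Lipschitz manifold
    of dimension $\ell-k$ near $\bar x$, and it is stable on every sufficiently
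    small ball centered at $\bar x$.
    \item[(ii)] If $M$ is contained in an open ball $V$ and MFC holds at every
    point of $M$, then $M$ is stable on $V$.
    \item[(iii)] If $M$ is stable on a bounded open set $V$, then MFC holds at
    every point of $M\cap V$.
\end{enumerate}
In particular, $M$ is locally stable at $\bar x\in M$ if and only if MFC holds
at $\bar x$.
\end{theorem}

\begin{proof}
The manifold statement is Theorem~\ref{thm:submersion} for the piecewise $C^1$
map $\min\{a,b\}$.

\emph{Stability on a ball.}
Let $V=\B(x_0,R)$. We show that $M$ is stable on $V$ under two conditions:
\begin{enumerate}
    \item[(a)] MFC holds on $M\cap\overline V$;
    \item[(b)] for $x\in M\cap\partial V$ and $w_i\in W_i(x)$, the vector
    $x-x_0$ is not in the span of $w_1,\ldots,w_k$.
\end{enumerate}
Define
\[
    G(x,\xi):=\bigl(a(x)-\xi^+,\ b(x)-\xi^-\bigr),\qquad
    \omega(x,\xi):=\|x-x_0\|^2.
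\]
The zero set of $G$ is the graph of $a-b$ over $M$. At a zero, each generalized
Jacobian has the form
\[
    \begin{bmatrix}a'(x)&-\Theta\\ b'(x)&I-\Theta\end{bmatrix},
\]
where $\theta_i=1$ if $\xi_i>0$ and $\theta_i=0$ if $\xi_i<0$. A row vector
that annihilates the second block column has entries $\lambda_i(1-\theta_i)$
and $\lambda_i\theta_i$ for some $\lambda\in\R^k$. Its product with the first
block column is $\sum_i\lambda_iw_i^\top$, with $w_i\in W_i(x)$. Hence (a)
gives \eqref{eq:rank} for $G$ on the compact set
$X:=G^{-1}(0)\cap(\overline V\times\R^k)$. Together with (b), it gives
\eqref{eq:rank} for $(G,\omega)$ at the points of $X$ over $\partial V$.

By Theorem~\ref{thm:submersion}, $X$ is covered by balls $\B(z_l,s_l)$,
$l=1,\ldots,\nu$, such that $G$ has a completion $g_l$ on
$B_l:=\B(z_l,3s_l)$, and either $B_l\subseteq V\times\R^k$ or $\omega$ is a
component of $g_l$. Let $\psi_l$ be the bump function in \eqref{eq:bumps} with
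center $z_l$ and radius $s_l$. Put $\chi_0:=0$ and
$\chi_l:=\max\{\psi_1,\ldots,\psi_l\}$.

Given perturbed data, let
$e(x,\xi):=(\widetilde a-a,\widetilde b-b)(\pi(x))$, where $\pi$ is the
Euclidean projection onto $\overline V$. Both $\sup\|e\|$ and $\Lip(e)$ are at
most $\epsilon$. Set $G_l:=G+\chi_le$. For small $\epsilon$, the maps
$(G_{l-1},g_l)$ and $(G_l,g_l)$ are bi-Lipschitz on $B_l$, and they agree
outside a compact subset. Lemma~\ref{lem:modify} gives a homeomorphism $h_l$,
equal to the identity outside $B_l$, with $G_l\circ h_l=G_{l-1}$ everywhere and
$g_l\circ h_l=g_l$ on $B_l$. By the choice of $B_l$ and $g_l$, it maps
$V\times\R^k$ onto itself. The zero sets of $G$ and $G_\nu$ in $V\times\R^k$
are therefore homeomorphic.

On $\overline V\times\R^k$, the function $\|G\|$ is coercive, so it has a
positive lower bound outside $\bigcup_l\B(z_l,s_l)$. For small $\epsilon$,
neither $G_\nu$ nor $G+e$ vanishes there. Inside the union, these two maps
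coincide. Thus the zero set of $G_\nu$ in $V\times\R^k$ is that of $G+e$, which
is the graph of $\widetilde a-\widetilde b$ over
$M(\widetilde a,\widetilde b)\cap V$. This proves stability on $V$.

\emph{Proof of (i) and (ii).}
In (ii), condition (b) is vacuous. In (i), consider $x\in M$ near $\bar x$.
Every constraint function that vanishes at $x$ also vanishes at $\bar x$. By
compactness and continuity, there is $\sigma>0$ such that
$\|\sum_i\lambda_iw_i\|\geq\sigma\|\lambda\|$ for all such $x$, all
$w_i\in W_i(x)$, and all $\lambda$. This gives (a) for small balls centered at
$\bar x$. The functions that contribute to $W_i(x)$ vanish at both $x$ and
$\bar x$, so $w_i^\top(x-\bar x)=o(\|x-\bar x\|)$ uniformly. A relation
$x-\bar x=\sum_i\lambda_iw_i$ would therefore give
$\|x-\bar x\|^2=o(\|x-\bar x\|^2)$. Hence (b) also holds for small balls.

\emph{Proof of (iii).}
Let $\bar x\in M\cap V$ and $d:=\ell-k$. Approximate $(a,b)$ by a smooth map
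and subtract a small generic constant vector. By Sard's theorem, the gradients
of the vanishing constraint functions are then linearly independent at every
feasible point. By (i), the resulting feasible set is a $d$-manifold, and by
stability it meets $V$, so $d\geq0$. If $d=0$, it is closed and discrete, so
its intersection with $V$ is finite. Stability now gives the following
property: for all data within $\epsilon$ of $(a,b)$, the feasible set in $V$ is
a $d$-manifold, and it has a fixed finite cardinality if $d=0$.

Suppose that MFC fails at $\bar x$. Let $U$ be the space of coefficient pairs
$(p,q)$, supported on the functions that vanish at $\bar x$, for which
\[
    \sum_i\bigl(p_i\nabla a_i(\bar x)+q_i\nabla b_i(\bar x)\bigr)=0.
\]
It contains a nonzero element with $p_iq_i\geq0$ for all $i$. Choose one with
minimal $\mathcal I$. For $j\notin\mathcal I$, exchange $a_j$ and $b_j$ if
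necessary so that $p_j=0$ and $b_j(\bar x)=0$.

Using a cutoff function, replace $a$ and $b$ by their linearizations on a small
neighborhood of $\bar x$. Then add a small positive constant to each $a_j$ with
$j\notin\mathcal I$. These changes can be made arbitrarily small in the $C^1$
norm, and we keep the names $a,b$. On some neighborhood $V_0\subseteq V$ of
$\bar x$, the data are affine and the constraints read
\begin{equation}\label{eq:affine_constraints}
    b_j(x)=0\quad(j\notin\mathcal I),\qquad
    (a_i(x),b_i(x))\in\mathcal C_1\quad(i\in\mathcal I).
\end{equation}
If $\mathcal I=\varnothing$, these are $k$ dependent affine equations. Their
solution set has dimension greater than $d$, a contradiction. Otherwise,
Lemma~\ref{lem:minimal} shows that $(p,q)$ is, up to scaling, the only linear
relation among the $k+|\mathcal I|$ functions in
\eqref{eq:affine_constraints}. Near $\bar x$, the feasible set is therefore
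homeomorphic to a neighborhood of the origin in
\[
    \Bigl\{t\in\R^{\mathcal I}:
    \sum_{i\in\mathcal I}(p_it_i^++q_it_i^-)=0\Bigr\}
    \times\R^{d+1-|\mathcal I|}.
\]
Lemma~\ref{lem:models}(i) forces $\mathcal I=\{i\}$, and we may assume that
$p_i,q_i>0$.

Finally, replace $a_i$ by $a_i-\psi$, where $\psi\geq0$ is smooth, small in the
$C^1$ norm, and supported in $V_0$. At any feasible point of the new system in
$V_0$, the linear relation gives
\[
    0\leq p_i(a_i-\psi)+q_ib_i=-p_i\psi.
\]
The new feasible set is thus the old one with $\{\psi>0\}$ removed. Choosing
$\psi$ to vanish at $\bar x$ and to be positive on a punctured neighborhood
makes $\bar x$ isolated. Hence $d=0$. Choosing instead $\psi(\bar x)>0$ reduces
the finite number of feasible points in $V$. This contradiction proves (iii).
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Clarke's rank condition gives a bi-Lipschitz submersion theorem for piecewise
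$C^1$ maps and for definable Lipschitz maps, even when no linear complement
exists. For linear complementarity systems, the hypothesis $m\leq n$,
$\mu_C>0$ holds exactly when the topological type of the solution set does not
depend on the right-hand side. For feasible sets defined by $C^1$
complementarity constraints alone, MFC holds exactly at the points of local
stability.

The constants in Proposition~\ref{prop:selection} grow very rapidly with the
number of pieces, so the proof does not cover arbitrary Lipschitz maps. We do
not know whether Theorem~\ref{thm:submersion} holds for them. We have not shown
that a definable map has a definable completion, and the construction in
Theorem~\ref{thm:linear} is not an efficient algorithm.

\end{document}
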